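# Passivity at the Contact Port of Under-Actuated Aerial Manipulators: An Exact Local Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which under-actuated aerial manipulators (AMs) can be made output strictly passive, with stable internal motion, with respect to the entire contact wrench. The results are local about a loaded hover and concern the nonlinear rigid-body model without drag. Passivation is possible if and only if, with the contact clamped, the AM can tilt its thrust in both lateral directions and can move in both directions every point of the thrust axis at or above its center of mass. One further inequality describes all renderable inertias, dampings, and stiffnesses. The limits hold for every controller with a finite internal gain, and smooth static feedback reaches everything they allow. Under a rigid grasp, planar arms fail the test, two joints allow only bounded lateral stiffness, and three suitably placed joints allow any stiffness. Nevertheless, a team with nondegenerate planar arms that rigidly holds an object can be passivated by decentralized, force-sensorless control exactly when the arm planes are not all parallel.

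## I. Introduction

Aerial manipulators (AMs) are intended to push, hold, and carry objects whose dynamics are poorly known. Passivity is a natural specification for such missions because it survives interconnection. Jeong and Kim [1] used it to combine arbitrarily many under-actuated AMs in a decentralized grasp.

The port in [1] has as many coordinates as the arm has joints. In their simulations, these are the three in-plane coordinates of a planar arm. A firmly held object, however, exchanges power through six coordinates. This paper therefore asks: *which arms can be made passive at the port that the object actually uses, and how stiff can the contact then be?*

Earlier answers are sufficient conditions for particular designs. In [2], a nonsingular six-joint arm is combined with a time-domain passivity controller, and output strictness comes from an assumption of drag. Energy shaping is applied to aerial interaction in [3], and the passive stiffness of a cable-suspended load is computed in [4]. On the negative side, [5] shows that potential shaping alone cannot give a bare multi-rotor a strict energy minimum at hover.

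The internal dynamics under a prescribed end-effector motion are also closely related. They are studied for a rigid tool in [6], where internal stability calls for a tool above the center of mass (CoM), and for articulated arms in [7]. These studies concern the tracking of a task. For output strict passivity, a tool on the thrust axis turns out to be needed *below* the CoM.

Several tools used here are classical. Passivity limits on force feedback go back to [8]. The constraints that right half-plane zeros place on a passive impedance are of the interpolation type treated in [9]. Linear passivation at a port different from the control input is studied in [10], [11], and the separation argument in Lemma 1 is of the kind surveyed in [12]. To the best of my knowledge, no necessary and sufficient condition has been given for AMs.

The contributions, all local about an equilibrium with positive thrust, are the following.

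- A mobility condition and an energy inequality are necessary for every controller with a finite internal gain, whether smooth, switching, or time-varying (Theorem 1).
- The same conditions are sufficient for the nonlinear dynamics (Theorem 2). The two theorems also quantify what a force sensor adds.
- Nondegenerate planar arms, which fail individually, succeed as a rigidly grasping team if and only if their planes are not all parallel (Theorem 3).

Section II writes the dynamics in contact coordinates. Section III gives the controller and the proofs. Section IV evaluates the conditions for specific arms, and Section V concludes.

## II. System Modeling

### A. Dynamic equations in contact coordinates

Consider a multi-rotor with an actuated $n$-joint arm, total mass $m$, and overall CoM $r_c$. The base has orientation $R_b$. It produces an arbitrary torque and a thrust $f$ along $b=R_be_3$.

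The configuration $\chi=(x,q)$ consists of port coordinates $x\in\mathbb R^k$ and internal coordinates $q\in\mathbb R^\nu$. Two contacts are covered.

- *Rigid grasp:* $x=(p,\phi)\in\mathbb R^6$ is the end-effector position and local orientation, and $q$ contains the joints.
- *Point contact:* $x=p\in\mathbb R^3$, and $q$ contains the joints and the base attitude.

In both cases, changing $p$ alone translates the whole AM. With the generalized contact force $F$,

$$M(\chi)\ddot\chi+\zeta(\chi,\dot\chi)=\tau+\begin{bmatrix}F\\0\end{bmatrix},\tag{1}$$

where $M\succ0$ and $\zeta$ collects the Coriolis and gravity terms. The actuators can produce exactly those $\tau$ whose first three entries have the form $fb$. The corresponding rows of (1) are

$$m\ddot r_c+mge_3=fb+F_p,\tag{2}$$

where $F_p$ is the force part of $F$.

The *operating point* is an equilibrium $\chi=0$ with contact load $F_0$, input $\tau_0$, and thrust $T>0$. The load may include a squeezing force and part of an object's weight.

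### B. Lateral dynamics

Let $E=R_b[e_1\;e_2]$, and let $\bar E\in\mathbb R^{k\times2}$ be $E$ padded with zero rows. Define

$$B=TE^T\frac{\partial b}{\partial q},\qquad C=mE^T\frac{\partial r_c}{\partial q},\qquad C_x=mE^T\frac{\partial r_c}{\partial x}.$$

With the contact clamped, $B$ describes how the thrust can tilt and $C$ describes how the CoM can move sideways. Multiplying (2) by $E^T$ gives

$$C_x\ddot x+C\ddot q+\gamma=E^T(F_p-mge_3),\tag{3}$$

where $\gamma$ is quadratic in $\dot\chi$. An acceleration can be realized if and only if it satisfies (3).

The natural port inertia [13] is $\Lambda=M_{xx}-M_{xq}M_{qq}^{-1}M_{qx}$. For a $k\times k$ matrix $A$, write $A_\perp=\bar E^TA\bar E$, evaluated at the operating point. Since the momentum conjugate to $p$ is $m\dot r_c$,

$$\bar E^T[M_{xx}\;M_{xq}]=[C_x\;C],\quad C_x\bar E=mI,\quad mI-\Lambda_\perp=CM_{qq}^{-1}C^T.\tag{4}$$

## III. Control Framework

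### A. Control strategy

A *target* consists of a smooth inertia $\Lambda_d(\chi)\succeq0$, a constant damping $D\succeq0$, and a smooth potential $U(x)$ with $U(0)=0$ and $\nabla U(0)=F_0$. Its stiffness is $K=\nabla^2U(0)$.

Let the environment impose a $C^1$ motion $x(t)$, $t\ge0$, with piecewise continuous acceleration and $x(0)=\dot x(0)=0$. Put

$$\|x\|_1=\sup_t(|x|+|\dot x|),\qquad \|x\|_2=\|x\|_1+\sup_t|\ddot x|.$$

**Definition.** A controller *renders* the target if there are $c,\delta>0$ with the following property. Whenever $\|x\|_2$ is small enough, the AM, started at rest at the operating point, follows a solution of (1) such that, for all $t$,

$$|q|+|\dot q|\le c\|x\|_1,\qquad |f-T|\le c\|x\|_2,\tag{R1}$$

$$\int_0^tF^T\dot x\ \ge\ \tfrac12\dot x^T\Lambda_d\dot x+U(x)+\int_0^t\dot x^T(D+\delta I)\dot x.\tag{R2}$$

It does so *without force feedthrough* if also $|\tau-\tau_0|\le c\|x\|_1$.

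Solutions are understood to have locally absolutely continuous velocities. Nothing else is assumed about the controller.

Requirement (R1) is the finite internal gain: small contact motions cause small internal motions. Requirement (R2) says that the AM absorbs at least as much work as the target would, with a margin. For $\Lambda_d=D=0$ and $U=F_0^Tx$, it is output strict passivity of $(F-F_0,\dot x)$ with no initial energy reserve. The AM is called *passivatable* if this target can be rendered.

The answer involves two conditions, with all matrices evaluated at the operating point.

**(C1) Mobility.** The matrices $C$ and $B+\lambda C$, for all $\lambda\ge0$, have full row rank.

**(C2) Energy.** Every nonzero solution $u(t)\in\mathbb R^2$ of $C^T\ddot u=B^Tu$ that tends to zero satisfies

$$\dot u(0)^T\Lambda_{d\perp}\dot u(0)+u(0)^TK_\perp u(0)+2\int_0^\infty\dot u^TD_\perp\dot u\ <\ m|\dot u(0)|^2.$$

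For $\lambda>0$, the matrix $B+\lambda C$ is proportional to the lateral Jacobian of the point $r_c+\frac{T}{m\lambda}b$. This gives the geometric form of (C1) in the abstract, with the thrust axis drawn through $r_c$.

Under (C1), the solutions in (C2) obey $\ddot u=(CC^T)^{-1}CB^Tu$. They therefore form a finite-dimensional space and decay exponentially with all derivatives. In particular, (C2) survives small changes of $(\Lambda_d,D,K)$.

### B. Control design

Assume (C1), (C2), and $\Lambda_d\succ0$. In this subsection, $E$, $C$, and $C_x$ are evaluated at the current configuration.

*1) Static posture.* The AM can hold the force $\nabla U(x)$ at rest exactly when

$$\sigma(x,q):=E^T(\nabla_pU-mge_3)=0.$$

At the operating point, $\nabla_pU-mge_3=-Tb$. Differentiating $E^Tb=0$ then gives $\partial\sigma/\partial q=B$ there. Since $B$ has full row rank, there is a smooth $q^*(x)$ with $q^*(0)=0$ and $\sigma(x,q^*(x))=0$. Let $Q=\partial q^*/\partial x$.

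*2) Internal velocity.* Choose a smooth $L(\chi)$ with

$$CL=C_x-\bar E^T\Lambda_d.\tag{5}$$

This is possible because $C$ has full row rank. If $\Lambda_d=\Lambda$, take $L=M_{qq}^{-1}M_{qx}$, which satisfies (5) by (4). This choice is an inertial decoupling like those in [1], [14], applied to the port rather than the CoM.

Because $E$ does not depend on $p$, at the operating point

$$CL\bar E=mI-\Lambda_{d\perp},\qquad BQ\bar E=-K_\perp.\tag{6}$$

With a constant matrix $X\succ0$ supplied by Lemma 1 below, define

$$\eta=\begin{bmatrix}\tilde q\\ \pi\end{bmatrix}=\begin{bmatrix}q-q^*(x)\\ \dot q+L\dot x\end{bmatrix},\qquad \begin{bmatrix}\mu_1\\ \mu_2\end{bmatrix}=X^{-1}\eta,\qquad w=\bar E^T\dot x.$$

*3) Control law.* For a gain $\kappa>0$, assign the accelerations by

$$\dot\pi=a,\qquad \Lambda_d\ddot x+\tfrac12\dot\Lambda_d\dot x+\nabla U+F_d=F,\tag{7}$$

where

$$\begin{aligned}a&=\kappa(C^Tw-\mu_2),\\ F_d&=\bar E(Ca-\sigma+\gamma')+\kappa(\dot x-\bar Ew),\\ \gamma'&=\gamma-C\dot L\dot x-\tfrac12\bar E^T\dot\Lambda_d\dot x.\end{aligned}$$

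To check that this is realizable, substitute $\ddot q=a-L\ddot x-\dot L\dot x$ and (5) into the left side of (3). The result is

$$\bar E^T(F-\nabla U-F_d)+Ca+\gamma'=\bar E^T(F-\nabla U)+\sigma=E^T(F_p-mge_3).$$

Hence (3) holds, and (1) defines an admissible smooth feedback $\tau(\chi,\dot\chi,F)$.

If $\Lambda_d=\Lambda$, the part of $M\ddot\chi$ that depends on $F$ is

$$M\begin{bmatrix}I\\-L\end{bmatrix}\Lambda^{-1}F=\begin{bmatrix}F\\0\end{bmatrix}.$$

It cancels in (1), so in this case $\tau$ does not depend on $F$.

### C. Controller analysis

The first theorem concerns all controllers. Its proof uses only sideways translations of the contact.

**Theorem 1 (Limits of passive interaction).**

(i) If some controller renders a target, then (C1) and (C2) hold.

(ii) If it does so without force feedthrough, then (C2) also holds with $\Lambda$ in place of $\Lambda_d$.

(iii) If $\operatorname{rank}B<2$ and $K_\perp\succ0$, no controller satisfies (R1) and (R2), even with $\delta=0$.

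*Proof.* Freeze $E$, $B$, and $C$ at the operating point. Impose $x=\epsilon\bar Ey(t)$, and define

$$v=\dot y,\qquad \bar q=q/\epsilon,\qquad P=mE^T\dot r_c/\epsilon,\qquad \beta=fE^Tb/\epsilon.$$

The limit $\epsilon\to0$ is always taken first, so constants in $O(\epsilon)$ may depend on $y$. By (R1), uniformly in time,

$$|\bar q|+|\dot{\bar q}|\le c\|y\|_1,\qquad P=mv+C\dot{\bar q}+O(\epsilon),\qquad \beta=B\bar q+O(\epsilon)|\bar q|.$$

Equation (2) gives $\bar E^T(F-F_0)=\epsilon(\dot P-\beta)$. The scaled work is therefore

$$W(t):=\epsilon^{-2}\int_0^t(F-F_0)^T\dot x=v^TP-\int_0^t(\dot v^TP+v^T\beta),\tag{8}$$

and (R2) becomes

$$W\ge\tfrac12v^T\Lambda_{d\perp}v+\tfrac12y^TK_\perp y+\int_0^tv^T(D_\perp+\delta I)v-O(\epsilon)(|v|^2+|y|^2).\tag{9}$$

Wherever $v$ is smooth, the integrand in (8) equals

$$\frac{d}{dt}\Big(\frac m2|v|^2+\dot v^TC\bar q\Big)+(B^Tv-C^T\ddot v)^T\bar q+O(\epsilon)(|v|+|\dot v|).\tag{10}$$

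*Step 1: mobility.* For smooth $v$ with compact support in $(0,\infty)$, (8)–(10) yield

$$\tfrac12y(\infty)^TK_\perp y(\infty)+\delta\int|v|^2\le\int(C^T\ddot v-B^Tv)^T\bar q+O(\epsilon).\tag{11}$$

Let $\psi\ne0$ be smooth, supported in $(0,1)$, and of zero mean.

Suppose that $z^T(B+\omega^2C)=0$ for a unit vector $z$ and some $\omega\ge0$. Take $v=z\psi(t/\ell)\cos\omega t$ with $\ell\to\infty$. Then

$$C^T\ddot v-B^Tv=C^Tz\,(\ell^{-2}\psi''\cos\omega t-2\omega\ell^{-1}\psi'\sin\omega t).$$

If $\omega>0$, the integral of the norm of this expression is bounded, and so is $\|y\|_1$. If $\omega=0$, they are $O(1/\ell)$ and $O(\ell)$, and $y(\infty)=0$. In both cases the right side of (11) is bounded, while the left side grows linearly in $\ell$. This is a contradiction.

For (iii), use $\omega=0$ and a $\psi$ of nonzero mean. The first term of (11) then grows like $\ell^2$, and the right side remains bounded.

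Next suppose that $z^TC=0$. Take $v=z\psi(t)\cos\omega t$ with $\omega\to\infty$. Then $\|y\|_1$ is bounded and $\sup|y|\to0$. Integrating by parts shows that the right side of (11), which is $-\int_0^1\dot y^TB\bar q$, tends to zero. The left side tends to $\frac\delta2\int\psi^2>0$. This contradiction completes the proof of (C1).

*Step 2: energy.* Let $u$ be a solution as in (C2), and put $v_0=\dot u(0)$. Take

$$v(t)=\begin{cases}(t/\theta)v_0,&0\le t\le\theta,\\ \dot u(t-\theta),&t\ge\theta.\end{cases}$$

Write $o(1)$ for terms that vanish as $\epsilon\to0$ and then $\theta\to0$. The norm $\|y\|_1$ stays bounded, and $y(\infty)=-u(0)+o(1)$.

Let $Z(t)=\int_0^tv_0^TP$. On $[0,\theta]$, both $\bar q$ and $y$ are $O(t)$. Thus (8) gives $W=(t\dot Z-Z)/\theta+O(t^2)$, and (9) implies

$$\frac d{dt}\frac Zt\ \ge\ \frac{v_0^T\Lambda_{d\perp}v_0}{2\theta}-O(\theta)-O(\epsilon).$$

Since $P$ is continuous and $P(0)=0$, the ratio $Z/t$ vanishes as $t\to0$. Hence

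$$Z(\theta)/\theta\ge\tfrac12v_0^T\Lambda_{d\perp}v_0-o(1).\tag{12}$$

For $t>\theta$, we have $C^T\ddot v=B^Tv$. Equations (8) and (10), together with $\bar q(\theta)=O(\theta)$, give

$$W(\infty)=\frac m2|v_0|^2-Z(\theta)/\theta+o(1).$$

Combining this with (12) and with (9) at $t=\infty$ proves (C2). The inequality is strict because $\delta\int|\dot u|^2>0$.

*Step 3: no force feedthrough.* The $q$-rows of (1) now show that

$$\Big|\frac d{dt}(M_{qx}\dot x+M_{qq}\dot q)\Big|\le c'\epsilon\|y\|_1,$$

with $c'$ independent of $\theta$. On $[0,\theta]$, (4) then gives $\dot{\bar q}=-M_{qq}^{-1}C^Tv+o(1)$ and $P=\Lambda_\perp v+o(1)$. So (12) holds with $\Lambda_\perp$, and Step 2 proves (ii). ∎

The following lemma turns the two conditions into the matrix needed by the controller. Its proof also applies when $B$ and $C$ have a single row and $\bar E$ has a single column.

**Lemma 1 (Internal storage).** Assume (C1), (C2), and (6), and let $H=(L+Q)\bar E$ at the operating point. There is a symmetric $X\succ0$ such that

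$$\begin{bmatrix}B^Tw\\ \alpha\end{bmatrix}^TX\begin{bmatrix}\alpha\\ C^Tw\end{bmatrix}<\alpha^THw-w^TD_\perp w\quad\text{for all }(\alpha,w)\ne0.\tag{13}$$

*Proof.* Define $\mathcal A(\alpha,w)=(B^Tw,\alpha)$ and $\mathcal G(\alpha,w)=(\alpha,C^Tw)$. By (C1), $\mathcal G$ is injective. Let $\Pi$ be the symmetric matrix of the right side of (13).

If no $X$ exists, the convex set $\{\Pi-\operatorname{sym}(\mathcal A^TX\mathcal G):X\succ0\}$ misses the open cone of positive definite matrices. Separation gives a nonzero $Y\succeq0$ such that

$$\operatorname{tr}(Y\Pi)\le\operatorname{tr}\big(X\operatorname{sym}(\mathcal GY\mathcal A^T)\big)\quad\text{for all }X\succ0.$$

Scaling $X$ down and up yields

$$\operatorname{tr}(Y\Pi)\le0,\qquad \operatorname{sym}(\mathcal GY\mathcal A^T)\succeq0.\tag{14}$$

Write $Y=VV^T$, where $V$ has full column rank and blocks $V_1,V_2$ corresponding to $\alpha,w$.

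If $z$ is orthogonal to the range of $\mathcal GV$, the semidefinite form in (14) vanishes at $z$. Its matrix then annihilates $z$, so $\mathcal GV(\mathcal AV)^Tz=0$ and hence $(\mathcal AV)^Tz=0$. It follows that $\mathcal AV=\mathcal GV\Sigma$ for a square matrix $\Sigma$. Together with (14), this means

$$B^TV_2=V_1\Sigma,\qquad V_1=C^TV_2\Sigma,\qquad \Sigma+\Sigma^T\succeq0.\tag{15}$$

Let $\Sigma z=sz$ with $z\ne0$. Then $V_2z\ne0$, since otherwise $Vz=0$. Moreover $(B-s^2C)^TV_2z=0$, so (C1) excludes $\operatorname{Re}s=0$. By (15), every eigenvalue of $\Sigma$ therefore has positive real part.

For real $z\ne0$, the function $u=-V_2\Sigma^{-1}e^{-\Sigma t}z$ is a decaying solution of $C^T\ddot u=B^Tu$. It is nonzero, because $V_2z=V_2\Sigma z=0$ would again give $Vz=0$. Thus (C2) says that

$$\Theta:=V_2^T(mI-\Lambda_{d\perp})V_2-\Sigma^{-T}V_2^TK_\perp V_2\Sigma^{-1}-2\Gamma\succ0,$$

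where $\Gamma=\int_0^\infty e^{-\Sigma^Tt}V_2^TD_\perp V_2e^{-\Sigma t}dt$ solves $\Sigma^T\Gamma+\Gamma\Sigma=V_2^TD_\perp V_2$.

By (15), $V_1^T=\Sigma^TV_2^TC=\Sigma^{-T}V_2^TB$. Apply the first expression to $L\bar E$ and the second to $Q\bar E$. With (6), this gives

$$\operatorname{tr}(Y\Pi)=\operatorname{tr}(V_1^THV_2-V_2^TD_\perp V_2)=\tfrac12\operatorname{tr}\big((\Sigma+\Sigma^T)\Theta\big).$$

The last trace is positive, since $\Sigma+\Sigma^T$ is positive semidefinite and has positive trace. This contradicts (14). ∎

**Theorem 2 (Passivity under interaction).** If (C1) and (C2) hold, a smooth static feedback of $(\chi,\dot\chi,F)$ renders the target. For $\Lambda_d=\Lambda$, it does not use $F$ and has no force feedthrough. If $K\succ0$, the operating point is locally exponentially stable under the load $F=F_0$.

*Proof.* Adding a small multiple of $I$ to $\Lambda_d$ preserves (C2) and strengthens (R2). We may therefore assume $\Lambda_d\succ0$ and apply (7). Consider

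$$S=\tfrac12\dot x^T\Lambda_d\dot x+U(x)+\tfrac12\eta^TX^{-1}\eta.$$

Since $\dot{\tilde q}=\pi-(L+Q)\dot x$, differentiation gives $\dot S=F^T\dot x-\Phi$, where

$$\Phi=\kappa|\dot x-\bar Ew|^2+\kappa|C^Tw-\mu_2|^2-w^T\sigma-\mu_1^T\big(\pi-(L+Q)\dot x\big)+w^T\gamma'.\tag{16}$$

The function $\sigma$ vanishes at $\tilde q=0$ for *every* nearby $x$, and $\gamma'$ is quadratic in $(\dot x,\pi)$. Consequently,

$$\Phi=\Phi_2(\dot x,\eta)+O\big((|x|+|\dot x|+|\eta|)(|\dot x|^2+|\eta|^2)\big).\tag{17}$$

Here the quadratic form $\Phi_2$ is obtained from (16) by freezing the matrices, replacing $\sigma$ with $B\tilde q$, and dropping $\gamma'$.

The terms containing $\kappa$ vanish exactly when $\dot x=\bar Ew$ and $\mu_2=C^Tw$. On that subspace, $\Phi_2-\dot x^TD\dot x$ is positive definite by (13) with $\alpha=\mu_1$. By compactness of the unit sphere (Finsler's lemma), it is positive definite everywhere for large $\kappa$. By (17), there is $\delta>0$ such that, near the operating point,

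$$\dot S\le F^T\dot x-\dot x^TD\dot x-\delta(|\dot x|^2+|\eta|^2).\tag{18}$$

The $\eta$-dynamics are smooth and are driven only by $(x,\dot x)$. For $x\equiv0$, (18) shows that they are locally exponentially stable. The standard perturbation estimate [15, Ch. 9] then gives $|\eta|\le c\|x\|_1$ for small motions. By (7), $F-F_0=O(\|x\|_2)$, and (R1) follows. If $\tau$ does not depend on $F$, smoothness also gives $\tau-\tau_0=O(\|x\|_1)$. Integrating (18) proves (R2).

Finally, let $K\succ0$ and $F=F_0$. The quadratic part of $S-F_0^Tx$ is positive definite, and its derivative along the linearized dynamics is $-\Phi_2$. A linearized trajectory with $\Phi_2\equiv0$ has $\dot x=0$ and $\eta=0$, so $Kx=0$ by (7). LaSalle's principle shows that the linearization is Hurwitz. ∎

**Corollary 1 (Passivatable arms).** An AM is passivatable at an operating point if and only if (C1) holds. In that case, every sufficiently small stiffness can be rendered without a force sensor.

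*Proof.* Necessity is Theorem 1. For sufficiency, it is enough to verify (C2) for $\Lambda_d=\Lambda$ and $D=K=0$. By (4), $mI-\Lambda_\perp\succ0$. It remains to exclude $\dot u(0)=0$. Such a solution extends to an even function that decays in both time directions. For a linear system with constant coefficients, this forces $u=0$. ∎

Now let finitely many AMs rigidly grasp a rigid object of mass $m_o$, in a hovering equilibrium with positive thrusts. Use the object pose as $x$ for every AM, with $p$ at the object's CoM. Each AM obtains $x$ from its own configuration. Let $F_i$ act on AM $i$, and let $F$ now denote the external generalized force on the object.

Call an arm *planar* if its joints are revolute and parallel to $d=R_be_2$. The second rows of $B$ and $C$ then vanish, so (C1) fails. Call it *nondegenerate* if their first rows $B_1$ and $C_1$ are linearly independent.

**Theorem 3 (Passivity under collaborative grasping).** Suppose that either

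(a) every AM satisfies (C1), or

(b) all arms are planar and nondegenerate, and their planes are not all parallel.

Then there are smooth static controllers, each using only its own AM's state and no force measurement, that make the equilibrium locally exponentially stable for $F=0$ and make $(F,\dot x)$ locally output strictly passive.

If instead all arms are planar with parallel planes, then no controller makes $(F,\dot x)$ output strictly passive, even with centralization and force sensing.

*Proof.* In both (a) and (b), each AM will use (7) with its natural inertia. Let $S_{tot}$ be the object's mechanical energy plus $\sum_iS_i$. The contact powers cancel, so

$$\dot S_{tot}=F^T\dot x-\sum_i\Phi_i.$$

It suffices to arrange two properties:

1. $U_{tot}=m_og\,e_3^Tp+\sum_iU_i$ has a positive definite Hessian at $0$. Its gradient vanishes there by equilibrium.
2. $\sum_i\Phi_{2,i}$ is positive definite in $\dot x$ and all the $\eta_i$.

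Indeed, $S_{tot}$ is then locally positive definite, and (17) gives output strict passivity. The last paragraph of the proof of Theorem 2, with $U_{tot}$ in place of $U$, gives exponential stability.

*Case (a).* Take $U_i=F_{0,i}^Tx+\frac\lambda2|x|^2$ with small $\lambda>0$. Both properties follow from Corollary 1 and the proof of Theorem 2.

*Case (b).* Let $R(\phi)$ be the object's rotation from equilibrium. Let $d_i$ be the equilibrium normal of arm $i$, so that its current normal is $Rd_i$, and put $\bar d_i=(d_i,0)$. Define

$$\xi_i(x)=\big((I-d_id_i^T)R^Tp,\ \phi\big),$$

$$U_i=m_ig\,e_3^Tp+\big(F_{0,i}-(m_ige_3,0)\big)^T\xi_i+\tfrac\lambda2|\xi_i|^2.$$

The derivative of $\xi_i$ at $0$ is $I-\bar d_i\bar d_i^T$. The force part of $F_{0,i}-(m_ige_3,0)$ is $-T_ib_i$, which is orthogonal to $d_i$. Hence $\nabla U_i(0)=F_{0,i}$.

The Hessian of $U_{tot}$ is a fixed matrix plus $\lambda\sum_i(I-\bar d_i\bar d_i^T)$. The sum is positive definite because the normals are not all parallel. Property 1 therefore holds for large $\lambda$.

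For Property 2, fix one AM and drop its index. Sliding along $Rd$ leaves $\xi$ unchanged, so the second entry of $\sigma$ vanishes identically. Differentiating this identity in $p$ gives $K_{pp}d=0$.

Since $B_1\ne0$, the first entry of $\sigma=0$ has a solution $q^*(x)$ with values on the line spanned by $B_1^T$. Then $B_1Q\bar d=-(R_be_1)^TK_{pp}d=0$, so $Q\bar d=0$. Also $L\bar d=0$ by (4), because the second row of $C$ is zero.

Thus (7) is well defined, (16) and (17) hold, and $\Phi_2$ does not depend on the component of $\dot x$ along $\bar d$.

By nondegeneracy, $B_1$ and $C_1$ satisfy the one-row version of (C1). The equation $C_1^T\ddot u=B_1^Tu$ has only the zero solution, so the one-row version of (C2) holds as well. Choose $X$ from Lemma 1 for this row and take $\kappa$ large. As in Theorem 2,

$$\Phi_{2,i}\ge\delta_i\big(|\eta_i|^2+|(I-\bar d_i\bar d_i^T)\dot x|^2\big),\qquad\delta_i>0.$$

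Summing over $i$ proves Property 2.

*Parallel planes.* Let $d$ be the common normal, and translate the object along $d$ without rotating it. Whatever the inputs are, every thrust is orthogonal to $d$ and every $d^T(r_{c,i}-p)$ is constant. Equilibrium forces $d^Te_3=0$. Newton's law for the team gives

$$d^TF_p=\Big(m_o+\sum_im_i\Big)d^T\ddot p.$$

Every such rest-to-rest motion absorbs exactly zero work, which contradicts output strict passivity. ∎

### D. Controller discussion

*1) Relation to task-space passivity.* The negative results do not contradict a statement about the in-plane port of [1]. They show that it cannot be extended to a rigid spatial grasp. In particular, two planar arms facing each other in one plane fall under the last part of Theorem 3. With nonparallel planes, each AM's undamped direction is damped by its partners. The potentials must be chosen jointly beforehand, but no communication is needed in operation.

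*2) Force/torque sensing.* Theorems 1 and 2 identify the value of direct force feedback. It allows $\Lambda_{d\perp}$ to fall below $\Lambda_\perp$, which leaves more room in (C2) for stiffness and damping. It never makes an additional arm passivatable.

*3) Scope.* The design uses an exact model and unsaturated inputs, and the neighborhood on which it works depends on the target. Controllers that differentiate the measured force, as the attitude feed-forward in [1] does, may violate (R1). The rank condition on $B+\lambda C$ and Theorem 1(iii) remain valid if the norms in (R1) contain any fixed number of derivatives, because their test motions obey the same estimates in those norms. The rank condition on $C$ and (C2) are not claimed for that larger class.

## IV. Analytical Examples

### A. Arms that cannot be passivated

Under a rigid grasp, a revolute joint with axis $a_j$ gives $\partial b/\partial q_j=b\times a_j$, and a prismatic joint gives zero. Thus $\operatorname{rank}B$ is the dimension of the span of the revolute axes projected onto the rotor plane.

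This rank is below two for a fixed gripper, a single joint, and every planar arm. It is also below two for an arm with a base yaw joint followed by any number of parallel pitch joints. None of these is passivatable, at any posture or load.

### B. Two joints

Let the base have mass $m_b$ and radius of gyration $\rho$ about each lateral axis. Connect it to the end-effector by a massless roll–pitch joint, with both axes parallel to the rotor plane and meeting at depth $h$ below the base CoM. In suitable coordinates,

$$B=TI,\qquad C=m_bhI,\qquad M_{qq}=m_b(\rho^2+h^2)I.$$

Condition (C1) holds exactly when $h>0$. The decaying solutions are $u(0)e^{-st}$ with $s^2=T/(m_bh)$, and (C2) becomes

$$K_\perp+sD_\perp+s^2\Lambda_{d\perp}\prec ms^2I.$$

The supremum of the renderable lateral stiffness is therefore

$$\frac{mT}{m_bh}\quad\text{with force feedthrough},\qquad\frac{Th}{\rho^2+h^2}\le\frac T{2\rho}\quad\text{without it}.$$

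For $m=2$ kg, $m_b=1.8$ kg, $T=24.5$ N, and $h=\rho=0.1$ m, these values are about $272$ N/m and $122.5$ N/m. No other joint depth improves the second value.

A rigid tool on the thrust axis in point contact has the same $B$ and $C$, with $m_b=m$ and an additional zero column for yaw. It is passivatable exactly when its tip lies below the CoM.

Every rigidly grasping two-joint arm that satisfies (C1) has a stiffness limit. The matrix $C^{-T}B^T$ has no eigenvalue in $(-\infty,0]$, so it has a real square root $\Omega$ with spectrum in the open right half-plane. Applying (C2) to $u=e^{-\Omega t}u(0)$ gives $K_\perp\prec m\Omega^T\Omega$.

### C. Three joints

Place the roll and pitch axes at different depths $h_1\ne h_2$. Add a third axis parallel to the thrust and offset in both lateral directions. With massless intermediate links,

$$B=T\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad C=m_b\begin{bmatrix}h_1&0&o_1\\0&h_2&o_2\end{bmatrix},\qquad o_1o_2\ne0.$$

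Both matrices have rank two. For complex $s\ne0$, the third column forces any nonzero left null vector of $s^2C-B$ to have two nonzero entries. The first two columns would then give $h_1=h_2$. Hence $s^2C-B$ has rank two for every $s$, and (C1) holds.

The solution space of $C^T\ddot u=B^Tu$ is finite-dimensional and closed under differentiation. If it were nonzero, its complexification would contain an exponential, which has just been excluded. So (C2) is vacuous. This arm renders every $6\times6$ stiffness and damping, locally and without a force sensor.

## V. Conclusion

Near a loaded hover, and for controllers with a finite internal gain, two explicit conditions decide which impedances an under-actuated AM can render at its whole contact port (Theorems 1 and 2). Under a rigid grasp, two joints are the minimum for output strict passivity and three are the minimum for unrestricted stiffness. Nondegenerate planar arms achieve passivity collectively exactly when their planes are not all parallel (Theorem 3). Global versions remain open, as does non-strict passivity when $B$ has full rank but (C1) fails.
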